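\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\D}{\mathcal{D}_{\phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\Amp}{\mathsf{A}}
\newcommand{\Fc}{\mathsf{F}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}

\title{Error Amplification in the Inexact Entropic Proximal Point Algorithm: Counting the Faces of the Feasible Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
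We ask how far the objective values of the inexact Bregman proximal point algorithm (iBPPA) of Yang and Toh can stray from the optimum when every subproblem passes their two-point stopping test with a fixed tolerance $\eps$. With the quadratic kernel in $\R^n$, the asymptotic error is $O(n\eps)$. We show that with the entropy kernel it is governed by the number $\Fc(P)$ of faces of the feasible polytope $P=\{x\in\R^n_+:Ax=b\}$. For every convex objective it is $O(n^3\Fc(P)\eps)$. Conversely, after adding $O(\log n)$ box-constrained variables to any such $P$, there is a periodic run with exact subgradients whose error reaches $\Fc(P)\eps/50$. Up to polynomial factors, the worst amplification is therefore $2^n$ on the simplex and $3^d$ on the $d$-cube. On every $p\times p$ transport polytope with positive marginals it is $2^{p^2+O(p\log p)}$. Exponential amplification also occurs for a linear program when approximate subgradients are allowed. Finally, on polytopes the objective values converge whenever the tolerances vanish, whereas on a $3\times3$ semidefinite program with the von Neumann entropy, nonincreasing tolerances guarantee convergence if and only if they are $o(1/\log k)$.

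\vspace{3mm}
\noindent{\bf Keywords:} Proximal point algorithm; entropy kernel; nonsummable errors; last iterate; faces of polytopes.
\end{abstract}

\section{Introduction}

Our starting point is the problem
\begin{equation}\label{prob}
\min_x~f(x)\quad\mathrm{s.t.}\quad x\in\Cb,
\end{equation}
where $f$ is proper, closed and convex, and $\mathcal C$ is an open convex subset of a Euclidean space. The Bregman proximal point algorithm \cite{CZ,CT} repeatedly minimizes $f+\gamma\D(\cdot,x^k)$, where $\gamma>0$ and $\D$ is the Bregman distance of a kernel $\phi$ with domain $\Cb$. Classical inexact versions \cite{Eck,Kiw} need an approximate solution in $\dom f\cap\mathcal C$, which may be hard to produce. The iBPPA of Yang and Toh \cite{YT} avoids this by using two points. Starting from $x^0\in\mathcal C$, it accepts any $x^{k+1}\in\mathcal C$ and $\tx^{k+1}\in\dom f\cap\Cb$ with
\begin{equation}\label{test}
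\begin{gathered}
\Delta^k\in\partial_{\nu_k}f(\tx^{k+1})+\gamma\big(\nabla\phi(x^{k+1})-\nabla\phi(x^k)\big),\\
\|\Delta^k\|\le\eta_k,\qquad \D(\tx^{k+1},x^{k+1})\le\mu_k .
\end{gathered}
\end{equation}
We keep $\gamma$ constant, as in the experiments of \cite{YT}, and call any sequence satisfying \eqref{test} a \emph{run}. Its tolerance at step $k$, in units of the objective, is
\[
\eps_k:=\gamma\mu_k+\nu_k+\rho\eta_k,
\]
where $\rho$ is the diameter of the feasible set. With the entropy kernel, this test has been applied to optimal transport (OT) and related linear programs \cite{YT,CLTY,PLDY}.

The available last-iterate guarantees need the tolerances to decay quickly. The values $f(\tx^k)$ converge to the optimal value $f^*$ if $\sum\eps_k<\infty$ \cite{YT}, or more generally if $N^{-1}\sum_{k<N}k\eps_k\to0$ \cite{YT2}. For $\eps_k=O(k^{-p})$, the rate $O(1/N)$ is obtained when $p>2$ \cite{YT,YT2,PLDY}. In computations, however, the tolerance has a floor, which is $10^{-10}$ in \cite{YT}. For a constant tolerance $\eps$, these last-iterate bounds grow linearly with $N$, although the best iterate is eventually within about $\eps$ of optimal. This raises the following question.
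\begin{quote}
\emph{If $\eps_k\le\eps$ for all $k$, how large can $\limsup_k\,(f(\tx^k)-f^*)/\eps$ be, and which feature of the problem determines it?}
\end{quote}

The closest earlier work concerns the Euclidean subgradient method. Its last iterate loses a factor $\log N$ in high dimension \cite{SZ,HLPR}. Answering a question of Koren and Segal \cite{KS}, Beretta, Cesari, Colomboni and Paudice \cite{BCCP} showed that, for a constant step size and long runs, the loss is linear in the dimension. They consider the last visits to a sequence of objective levels and extract vectors with pairwise obtuse angles. We use both ideas. The obtuse angles, however, come from the symmetry of the Euclidean distance, and the entropic distance is far from symmetric near the boundary. Other effects of the boundary are known: spurious stationary points \cite{CLS}, sensitivity of online regret to subproblem errors \cite{SSKM}, and sensitivity to the initial point \cite{VSSK}. None of these determines the ratio above.

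We prove the following results.
\begin{itemize}
\item[{\bf 1.}] For the entropy kernel and a polytope $P=\{x\in\R^n_+:Ax=b\}$ with $\Fc(P)$ nonempty faces, the ratio is $O(n^3\Fc(P))$ for every convex objective; see Theorem \ref{thm-upper}. In particular, $\eps_k\to0$ suffices for $f(\tx^k)\to f^*$.

\item[{\bf 2.}] The face count is the right quantity. On the product of any such $P$ with $O(\log n)$ segments, the ratio can be $\Fc(P)/50$, even if $\nu_k=\eta_k=0$ and only the two-point error is present; see Theorem \ref{thm-lower}. This determines the exact exponential growth rate for simplices, cubes and transport polytopes, with no auxiliary variables; see Theorem \ref{thm-ot}.

\item[{\bf 3.}] For every kernel, $p>1$ already gives the last-iterate rate $O(1/N)$, by a bound that loses only a logarithm; see Proposition \ref{prop-log}. A linear program with $O(\log\log N)$ variables attains this logarithm, and on a $3\times3$ semidefinite program the bound gives the exact threshold for convergence; see Theorems \ref{thm-lp} and \ref{thm-sdp}.
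\end{itemize}

Section \ref{sec-pre} collects the basic tools. Sections \ref{sec-upper} and \ref{sec-lower} contain the upper and lower bounds, which Section \ref{sec-ot} applies to transport polytopes. Section \ref{sec-lin} treats linear objectives, and Section \ref{sec-con} concludes.

\section{Notation and preliminaries}\label{sec-pre}

We write $\D(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$. A vector $g$ belongs to $\partial_\nu f(x)$ if $f(u)\ge f(x)+\langle g,u-x\rangle-\nu$ for all $u$. The indicator function of $P$ is $\delta_P$, and $\Sigma_n$ is the unit simplex of $\R^n$. The following conditions are in force throughout.

\begin{assumption}\label{ass}
The kernel $\phi$ is continuous and strictly convex on $\dom\phi=\Cb$, and is essentially smooth. The set $\mathcal X:=\dom f\cap\Cb$ meets $\mathcal C$ and has finite diameter $\rho$.
\end{assumption}

Then \eqref{prob} has a solution $x^*$. Put $f_k:=f(\tx^k)$ and $D_0:=\D(x^*,x^0)$. The $\nu_k$-subgradient inequality and the four points identity give, as in \cite[Lemma 3.1]{YT},
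\begin{equation}\label{basic}
\gamma\D(u,x^{k+1})\le\gamma\D(u,x^k)+f(u)-f_{k+1}+\eps_k,\qquad\forall\,u\in\mathcal X .
\end{equation}
Also $\gamma\D(\tx^{k+1},x^{k+1})\le\eps_k$. Summing \eqref{basic} with $u=x^*$ yields
\begin{equation}\label{ergodic}
{\textstyle\sum_{k=1}^N}(f_k-f^*)\le\gamma D_0+{\textstyle\sum_{k=0}^{N-1}}\eps_k .
\end{equation}

The \emph{entropy kernel} is $\phi(x)=\sum_a x_a(\log x_a-1)$ on $\R^n_+$. A \emph{standard polytope} is a bounded set $P=\mathcal L\cap\R^n_+$, where $\mathcal L$ is an affine space containing a positive vector. We denote by $\Fc(P)$ the number of its nonempty faces of all dimensions, including $P$.

\begin{definition}[{\bf Amplification factor}]
For a standard polytope $P$, let $\Amp(P)$ be the supremum of $\eps^{-1}\limsup_k(f_k-f^*)$ over all $\gamma,\eps>0$, all $f$ satisfying Assumption \ref{ass} with $\mathcal X\subseteq P$, and all runs with the entropy kernel and $\eps_k\le\eps$.
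\end{definition}

The points $x^k$ need not lie in $P$. Clearly $\Amp(P')\le\Amp(P)$ if $P'\subseteq P$. Our first lemma adapts the last-visit argument of \cite{BCCP} to the two-point test.

\begin{lemma}[{\bf Last visits}]\label{lem-levels}
Let $1\le M\le N$, $K\ge1$ and $\eps>0$, and suppose that $\eps_k\le\eps$ for $M-1\le k<N$. Put $\omega:=\eps/\gamma$ and $q:=x^N$. If $f_N>f_M+(m-1)K\eps$ for an integer $m\geq1$, then there are $u_1,\dots,u_m\in\mathcal X$, $p_1,\dots,p_m\in\mathcal C$ and $d_1\ge\dots\ge d_m\ge\omega$ such that
\begin{equation}\label{near}
\D(u_j,p_j)\le\omega,\qquad\D(u_j,q)\le2d_j,
\end{equation}
and the affine functions $b_j:=\D(\cdot,p_j)-\D(\cdot,q)$ satisfy
\begin{equation}\label{gain}
b_j(u_i)\ge b_l(u_i)\ge(K-1)d_l\qquad\text{for } i<j\le l .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau_j$ be the last $k\in[M,N]$ with $f_k\le f_M+(j-1)K\eps$, so that $\tau_1\le\dots\le\tau_m<N$. Set $u_j=\tx^{\tau_j}$, $p_j=x^{\tau_j}$ and $d_j=(N-\tau_j)\omega$. The first bound in \eqref{near} follows from \eqref{test}. For $i\le j$ and $\tau_j\le k<N$, \eqref{basic} gives
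\[
\D(u_i,x^{k+1})\le\D(u_i,x^k)+\big(1-(j-i)K\big)\omega .
\]
For $i=j$, summation gives $\D(u_j,q)\le\omega+d_j$. For $i<j$, the distance $\D(u_i,x^k)$ drops by at least $(K-1)\omega$ at each step from $\tau_j$ to $N$, which proves \eqref{gain}.
\end{proof}

\begin{remark}[{\bf The quadratic kernel}]\label{rem-quad}
Take $\phi=\frac12\|\cdot\|^2$ on $\R^n$ and $K=12$. By \eqref{near}, $\|p_j-q\|\le(2+\sqrt2)\sqrt{d_j}$ and $\|p_i-u_i\|\le\sqrt{2d_j}$. Hence, for $i<j$,
\[
\langle p_i-q,p_j-q\rangle=\tfrac12\|p_j-q\|^2+\langle p_i-u_i,p_j-q\rangle-b_j(u_i)\le(5+4\sqrt2-11)d_j<0 .
\]
At most $n+1$ vectors in $\R^n$ have pairwise negative inner products, so $f_N\le f_M+12(n+1)\eps$. This is the counterpart for \eqref{test} of the upper bound in \cite{BCCP}.
\end{remark}

All our examples are built from exact proximal steps on affine minorants of $f$.

\begin{lemma}[{\bf Affine steps}]\label{lem-affine}
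Let $\mathcal L$ be an affine space such that $P=\mathcal L\cap\Cb$ is compact. Let $x^0\in\mathcal L\cap\mathcal C$ and $B:=\max_P\D(\cdot,x^0)$. For an affine function $\psi$, let $x[\psi]$ minimize $\psi+\D(\cdot,x^0)$ over $P$. Then $x[\psi]\in\mathcal C$ and
\begin{equation}\label{three}
\psi(x[\psi])+\D(u,x[\psi])\le\psi(u)+B,\qquad\forall\,u\in P .
\end{equation}
Suppose further that $\dom f=P$ and that $\ell\le f$ is affine. Put $x=x[\psi]$ and $x^+=x[\psi+\ell/\gamma]$. Then $\gamma(\nabla\phi(x)-\nabla\phi(x^+))\in\partial_\nu f(u)$ at every $u\in P$ with $f(u)-\ell(u)\le\nu$.
\end{lemma}
\begin{proof}
By essential smoothness, $x[\psi]\in\mathcal C$, and $\nabla\psi+\nabla\phi(x[\psi])-\nabla\phi(x^0)$ is normal to $\mathcal L$. Hence
$\psi(u)+\D(u,x^0)=\psi(x[\psi])+\D(x[\psi],x^0)+\D(u,x[\psi])$ on $P$, which gives \eqref{three}. Subtracting the optimality conditions for $x$ and $x^+$ shows that $\gamma(\nabla\phi(x)-\nabla\phi(x^+))-\nabla\ell$ is normal to $\mathcal L$. The last claim follows.
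\end{proof}

We call the move from $x$ to $x^+$ a \emph{step with $\ell$}. Adding a constant to $\psi$ does not change $x[\psi]$.

\section{An upper bound by the number of faces}\label{sec-upper}

On the coordinates where $q$ is large, the entropy is nearly quadratic. On the others, $b_j$ is nearly a linear function with a nonnegative majorant that is small at $u_j$. The next lemma handles the two parts together. It subtracts from each function a small combination of the later ones, chosen by a quadratic program. Afterwards, any two indices either expose different faces or give an obtuse pair of vectors.

\begin{lemma}[{\bf Counting lemma}]\label{lem-count}
Let $P$ be a polytope and $\kappa>0$. For $j=1,\dots,m$, let $z_j=(u_j,v_j)\in P\times\R^n$, and let $g_j,g_j^+$ be affine functions with
\[
g_j^+\ge\max\{g_j,0\}\ \text{ on }P,\qquad g_j^+(u_j)\le\kappa .
\]
Put $\beta_j(u,v):=g_j(u)-\langle v_j,v\rangle$, and suppose that
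\begin{equation}\label{hyp}
10\kappa\le\beta_l(z_i)\le2\beta_j(z_i)\qquad\text{for } i<j\le l .
\end{equation}
Then $m\le(n+1)(\Fc(P)+1)$.
\end{lemma}
\begin{proof}
For $j=m,\dots,1$, we construct an affine function $\hat g_j$ and a vector $\hat v_j$ such that $\hat\beta_j(u,v):=\hat g_j(u)-\langle\hat v_j,v\rangle$ satisfies
\begin{equation}\label{ind}
\tfrac12\beta_j(z_i)\le\hat\beta_j(z_i)\le\beta_j(z_i)\qquad\text{for } i<j .
\end{equation}
Suppose this has been done for all $l>j$. For $\theta=(\theta_l)_{l>j}$, write $|\theta|=\sum_l\theta_l$ and consider
\begin{equation}\label{qp}
\min_{\theta\ge0}~\tfrac12\Big\|v_j-\sum_{l>j}\theta_l\hat v_l\Big\|^2-\kappa|\theta|
\quad\mathrm{s.t.}\quad g_j^+-\sum_{l>j}\theta_l\hat g_l\ge0\ \text{ on }P .
\end{equation}
The feasible set is closed and contains $0$. If a feasible $\theta$ has objective value at most that of $0$, then expanding the square gives $-\sum_l\theta_l\langle\hat v_l,v_j\rangle\le\kappa|\theta|$. The constraint at $u_j$ gives $\sum_l\theta_l\hat g_l(u_j)\le\kappa$. Adding these inequalities and using \eqref{hyp} and \eqref{ind}, we get
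\[
5\kappa|\theta|\le{\textstyle\sum_{l>j}}\theta_l\hat\beta_l(z_j)\le\kappa+\kappa|\theta| .
\]
Thus $|\theta|\le1/4$. In particular, \eqref{qp} has a minimizer $\theta$, and it obeys this bound. Define
\[
\hat g_j:=g_j-\sum_{l>j}\theta_l\hat g_l,\qquad
\hat v_j:=v_j-\sum_{l>j}\theta_l\hat v_l,\qquad
h_j:=g_j^+-\sum_{l>j}\theta_l\hat g_l .
\]
For $i<j$ we have $0\le\sum_l\theta_l\hat\beta_l(z_i)\le\frac14\cdot2\beta_j(z_i)$. This proves \eqref{ind} for $j$ and completes the construction.

Since $h_j\ge\max\{\hat g_j,0\}$ on $P$, the set $G_j:=\{u\in P:h_j(u)=0\}$ is a face of $P$, possibly empty. Suppose that $j<l$ and $G_j=G_l$. At the vertices of $P$ in $G_j$ we have $\hat g_l\le h_l=0$, and at all other vertices $h_j>0$. So $h_j-t\hat g_l\ge0$ on $P$ for small $t>0$. In other words, the component $\theta_l$ of the minimizer of \eqref{qp} can be increased without losing feasibility. The corresponding partial derivative must be nonnegative, that is,
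\[
\langle\hat v_j,\hat v_l\rangle\le-\kappa<0 .
\]
Hence each of the $\Fc(P)+1$ faces equals $G_j$ for at most $n+1$ indices $j$.
\end{proof}

\begin{theorem}[{\bf Upper bound}]\label{thm-upper}
Let $P\subset\R^n$ be a standard polytope containing $\mathcal X$. Every run with the entropy kernel satisfies, for all $N\ge1$,
\begin{equation}\label{upper}
f(\tx^N)-f^*\le\frac2N\Big(\gamma D_0+\sum_{k=0}^{N-1}\eps_k\Big)+5600\,n^3\,\Fc(P)\max_{\lfloor N/2\rfloor\le k<N}\eps_k .
\end{equation}
In particular, $\Amp(P)\le6000\,n^3\,\Fc(P)$.
\end{theorem}
\begin{proof}
By \eqref{ergodic}, there is $M\in[\lfloor N/2\rfloor+1,N]$ such that $f_M-f^*$ is at most the first term on the right of \eqref{upper}. Let $\eps>0$ be any upper bound for the maximum in \eqref{upper}, and put $K=700n$. We show that the integer $m$ in Lemma \ref{lem-levels} is at most $m_0:=(n+1)^2(\Fc(P)+1)$. This gives $f_N\le f_M+m_0K\eps\le f_M+5600n^3\Fc(P)\eps$, as required.

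The sets $\{a:q_a\ge24d_j\}$ increase with $j$, so they take at most $n+1$ values. Fix one value $\Lambda$, let $J$ be the set of indices $j$ that produce it, and put $d:=\min_{j\in J}d_j$. It suffices to verify the hypotheses of Lemma \ref{lem-count} for the indices in $J$. Below, $i,j,l\in J$. We have
\[
b_j(u)={\textstyle\sum_a}\big(u_a\log(q_a/p_{ja})+p_{ja}-q_a\big).
\]
The inequality $\log t\ge1-1/t$ implies $\D(u,x)\ge\|\sqrt u-\sqrt x\|^2$, with entrywise roots. So \eqref{near} gives
\begin{equation}\label{hell}
\|\sqrt{u_j}-\sqrt{p_j}\|^2\le\omega,\qquad
\|\sqrt{u_j}-\sqrt q\|^2\le2d_j,\qquad
\|\sqrt{p_j}-\sqrt q\|^2\le6d_j .
\end{equation}

\emph{Large coordinates.} For $a\in\Lambda$, both $\sqrt{u_{ja}/q_a}$ and $\sqrt{p_{ja}/q_a}$ lie in $[\frac12,\frac32]$ by \eqref{hell}. Define
\[
v_{ja}:=(p_{ja}-q_a)/\sqrt{q_a},\qquad v'_{ja}:=(u_{ja}-q_a)/\sqrt{q_a}\qquad(a\in\Lambda),
\]
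and let $v_j,v'_j$ vanish outside $\Lambda$. Factoring the differences of squares gives $\|v_j\|^2\le\frac{25}4\cdot6d_j\le38d_j$ and $\|v'_i-v_i\|\le3\sqrt\omega\le3\sqrt{d_j}$. With $y_a:=p_{ja}/q_a-1\ge-\frac34$, the contribution of $\Lambda$ to $b_j(u_i)$ equals
\[
-\langle v'_i,v_j\rangle+{\textstyle\sum_{a\in\Lambda}}u_{ia}\big(y_a-\log(1+y_a)\big).
\]
Since $0\le y_a-\log(1+y_a)\le2y_a^2$ and $u_{ia}\le\frac94q_a$, the sum lies in $[0,171d_j]$. Moreover $|\langle v'_i-v_i,v_j\rangle|\le19d_j$. The contribution of $\Lambda$ is therefore within $190d_j$ of $-\langle v_i,v_j\rangle$.

\emph{Small coordinates.} For $a\notin\Lambda$ we have $q_a<24d$. Define
\[
g_j(u):=\sum_{a\notin\Lambda}u_a\log\frac{q_a}{p_{ja}},\qquad
g_j^+(u):=\sum_{a\notin\Lambda}u_a\max\Big\{\log\frac{q_a}{p_{ja}},0\Big\}.
\]
Then $g_j^+\ge\max\{g_j,0\}$ on $P$. For scalars, $u\log(q/p)=\D(u,p)-\D(u,q)+q-p\le\D(u,p)+q$. Hence
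\[
g_j^+(u_j)\le\omega+24nd\le25nd=:\kappa .
\]
Also, $p_{ja}\le2q_a+2(\sqrt{p_{ja}}-\sqrt{q_a})^2$ and \eqref{hell} give $|\sum_{a\notin\Lambda}(p_{ja}-q_a)|\le(24n+12)d_j$.

Combining the two parts, $\beta_j(z_i):=g_j(u_i)-\langle v_j,v_i\rangle$ is within $230nd_j$ of $b_j(u_i)$. For $i<j$, \eqref{gain} gives $b_j(u_i)\ge690nd_j$, and so
\[
\tfrac23b_j(u_i)\le\beta_j(z_i)\le\tfrac43b_j(u_i).
\]
Using \eqref{gain} again, we obtain $460nd\le\beta_l(z_i)\le\frac43b_j(u_i)\le2\beta_j(z_i)$ for $i<j\le l$. Thus \eqref{hyp} holds, and the proof is complete.
\end{proof}

\begin{remark}[{\bf Comments on nonsummable errors}]
By \eqref{upper}, $f(\tx^N)\to f^*$ whenever $\eps_k\to0$. The rate is $O(N^{-p})$ if $\eps_k=O(k^{-p})$ with $0<p<1$, and it is $O(1/N)$ if $\{\eps_k\}$ is nonincreasing and summable.
\end{remark}

\section{A matching lower bound}\label{sec-lower}

We now construct a run that visits the faces of $P$ one after another while its objective value rises. A run cannot stay long in the middle of a face that contains a much better point. We therefore need a walk in which no face contains a face visited much earlier. Two small auxiliary cubes make this possible, by recording labels in the spirit of Berger's unordered codes \cite{Ber}. A \emph{segment} is a standard polytope of dimension one.

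\begin{lemma}[{\bf A long walk through the faces}]\label{lem-walk}
Let $P\subset\R^n$ be a standard polytope of positive dimension. Let each of $\square_0,\square_1$ be a product of $\lceil\log_2(2n^2)\rceil$ segments, and put $\widehat P:=P\times\square_0\times\square_1$. There are nonempty faces $F_0=\widehat P,F_1,\dots,F_L$ of $\widehat P$, with $L\ge\Fc(P)$, such that
\begin{itemize}
\item[{\rm(i)}] of any two consecutive faces, one contains the other;
\item[{\rm(ii)}] if $F_{h'}\supseteq F_h$, then $h'\le h+3$.
\end{itemize}
\end{lemma}
\begin{proof}
For each nonempty face $G\ne P$, choose a parent face $E$ of which $G$ is a facet, and an index $a$ with $G=E\cap\{x_a=0\}$. This defines a tree rooted at $P$. Let $E_0,\dots,E_T$, with $T=2\Fc(P)-2$, be a tour that crosses each edge once in each direction. Label move $j$, from $E_j$ to $E_{j+1}$, by the dimension of the child, the index $a$ and the direction. There are at most $2n^2$ labels, so we can encode them injectively by vertices of either cube. Let $c_j$ be the vertex of $\square_{j\bmod2}$ that encodes the label of move $j$.

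For even $j$, list the three faces
\[
E_j\times\{c_j\}\times\square_1,\qquad E_{j+1}\times\{c_j\}\times\square_1,\qquad E_{j+1}\times\{c_j\}\times\{c_{j+1}\}.
\]
For odd $j$, do the same with the roles of the cubes exchanged. Concatenate these lists for $j=0,\dots,T-1$, omitting the very last face. This gives $F_1,\dots,F_L$ with $L=6\Fc(P)-7\ge\Fc(P)$, and (i) holds.

Say that the three faces listed for $j$ \emph{carry} move $j$, and that the third also carries move $j+1$. Each move $j$ is carried by at most four consecutive faces, whose first factors are $E_j$ or $E_{j+1}$. Statement (ii) is clear if $h=0$ or $h'=0$. Otherwise, let $F_{h'}\supseteq F_h$ carry move $j'$. One of its cube factors is $\{c_{j'}\}$, so the same factor of $F_h$ is $\{c_{j'}\}$. Thus $F_h$ carries a move $j$ with the same label as $j'$. Let $G,G'$ be the children in these two moves, $E'$ the parent of $G'$, and $a$ the common index. Comparing first factors gives $G\subseteq E'$, whence $G\subseteq E'\cap\{x_a=0\}=G'$. The dimensions agree, so $G=G'$. The directions agree too, so $j=j'$ and $|h-h'|\le3$.
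\end{proof}

\begin{theorem}[{\bf Lower bound}]\label{thm-lower}
Let $P\subset\R^n$ be a standard polytope of positive dimension, and let $P'$ be its product with any $t\ge2\lceil\log_2(2n^2)\rceil+24$ segments. There are a polyhedral convex function $f$ with $\dom f\subseteq P'$, a parameter $\gamma$, and a periodic run with the entropy kernel such that
\[
\nu_k=\eta_k=0,\qquad\gamma\mu_k=50,\qquad\limsup_{k\to\infty}\big(f(\tx^k)-f^*\big)\ge\Fc(P).
\]
In particular, $\Amp(P')\ge\Fc(P)/50$.
\end{theorem}
\begin{proof}
After fixing each superfluous segment at a positive point, we may assume that $P'=\widehat P\times I_1\times\dots\times I_{24}$, with $\widehat P$ as in Lemma \ref{lem-walk}. We first work on $\widehat P$. Fix a positive $x^0\in\widehat P$ and use the notation $x[\psi]$ and $B$ of Lemma \ref{lem-affine}.

\emph{Step 1: a periodic sequence of affine steps.} Let $\sigma_h(x)$ be the sum of those coordinates of $x$ that vanish identically on $F_h$. Then $F_h=\{x\in\widehat P:\sigma_h(x)=0\}$ and $\sigma_0=0$. Let $\bar\sigma$ bound all $\sigma_h$ on $\widehat P$.

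Suppose that $\psi\ge0$ on $\widehat P$ and $\psi=0$ on $F_h$. Apply \eqref{three} with a fixed relative interior point $u$ of $F_h$. We get $\psi(x[\psi])\le B$ and $\D(u,x[\psi])\le B$. The second bound keeps $x[\psi]_a$ away from zero whenever $u_a>0$. Hence there is $c>0$, independent of $\psi$ and $h$, such that
\begin{equation}\label{center}
\psi(x[\psi])\le B,\qquad\sigma_{h'}(x[\psi])\ge c\quad\text{whenever }F_{h'}\not\supseteq F_h .
\end{equation}
Take $\gamma\ge(L+2)/c$, large enough for Step 3. Then choose $\alpha>0$ such that $1/\alpha$ is an integer and $2\gamma\alpha(B+\bar\sigma)\le1$. Let $h_i:=\min\{i,2L-i\}$, and define
\[
\pi_{2i}:=\sigma_{h_i}\quad(0\le i\le2L),\qquad
\pi_{2i+1}:=\sigma_{h_{i+1}}+\alpha\sigma_{h_i}\quad(0\le i<2L).
\]
On $\widehat P$ these functions satisfy
\begin{equation}\label{way}
0\le\pi_e\le2\bar\sigma,\qquad\pi_e\le\alpha^{-1}\pi_{e+1}+\alpha\bar\sigma .
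\end{equation}
For $e=0,\dots,4L-1$, put $H_e:=h_{\lfloor e/2\rfloor}$. \emph{Stage $e$} consists of $S_e:=\alpha^{e-4L-3}$ steps with
\[
\ell_e:=H_e-\gamma(\pi_e-\alpha\pi_{e+1}).
\]
Since $\pi_0=0$ and $\alpha S_e=S_{e+1}$, the points of stage $e$ are
\[
x[\psi]\quad\text{with}\quad\psi=(S_e-k)\pi_e+k\alpha\pi_{e+1},\qquad0\le k\le S_e .
\]
As $\pi_{4L}=0$, the last stage ends at $x^0$. We repeat this cycle forever.

Give stage $e$ a \emph{color} consisting of $H_e\bmod6$, the parity of $e$, and whether $e\ge2L$. There are 24 colors, and $e$ is determined by its color together with $H_e$.

\emph{Step 2: the function $\ell_e$ is nearly maximal during stage $e$.} We claim that every point $x$ of stage $e$ satisfies
\begin{equation}\label{active}
\ell_e(x)\ge H_e-1,\qquad\max_{e'}\ell_{e'}(x)\le H_e+6,\qquad
\ell_{e'}(x)\le\ell_e(x)\ \text{ if $e'$ has the color of $e$}.
\end{equation}
Let $i=\lfloor e/2\rfloor$, and let $F_h$ be the smaller of $F_{h_i}$ and $F_{h_{i+1}}$, so that $|h-H_e|\le1$. Both $\pi_e$ and $\pi_{e+1}$ vanish on $F_h$, so \eqref{center} applies. One of $k$ and $S_e-k$ is at least $S_e/2\ge\alpha^{-3}/2$. Therefore $\pi_e(x)\le2B\alpha^3$ or $\pi_{e+1}(x)\le2B\alpha^2$. In both cases, using \eqref{way}, we get $\gamma\pi_e(x)\le\gamma\alpha(2B+\bar\sigma)\le1$. This proves the first inequality.

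For any stage $e'$ there is $h'$ with $|h'-H_{e'}|\le1$ and $\pi_{e'}\ge\sigma_{h'}$. Thus
\[
\ell_{e'}(x)\le H_{e'}+1-\gamma\sigma_{h'}(x).
\]
If $F_{h'}\not\supseteq F_h$, then \eqref{center} gives $\ell_{e'}(x)\le-1\le H_e-1$, and both remaining claims hold for $e'$. Otherwise Lemma \ref{lem-walk}(ii) gives $H_{e'}\le H_e+5$, so $\ell_{e'}(x)\le H_e+6$. If in addition $e'\ne e$ has the color of $e$, then $H_{e'}\le H_e-6$, so $\ell_{e'}(x)\le H_e-5<\ell_e(x)$. This proves \eqref{active}.

\emph{Step 3: exact subgradients.} Assign one segment $I_s$ to each color $s$. Parametrize $I_s$ by an affine coordinate $z_s$ that vanishes at a positive point. Scale it so that the restriction $\varphi_s$ of the entropy to $I_s$ has $\varphi_s''(0)=1$. Define $\zeta_s$ by $\varphi_s'(\zeta_s)=\varphi_s'(0)-\gamma^{-1/2}$, and note that $\sqrt\gamma\,\zeta_s\to-1$ as $\gamma\to\infty$. Writing $s(e)$ for the color of $e$, set
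\[
f(x,z):=\max_e\big\{\ell_e(x)+\sqrt\gamma\,|z_{s(e)}|\big\}+\delta_{P'}(x,z).
\]
The $x$-components of both points of the run follow Step 1, and $z^0=0$. In a step of stage $e$, with $s=s(e)$, put
\[
(z_s^{k+1},\widetilde z_s^{\,k+1}):=
\begin{cases}
(\zeta_s,\ 7/\sqrt\gamma)&\text{if }z_s^k=0,\\
(0,\ -7/\sqrt\gamma)&\text{if }z_s^k=\zeta_s .
\end{cases}
\]
The other entries of $z^k$ are unchanged, and the other entries of $\widetilde z^{\,k+1}$ are zero. The resulting sequence is periodic.

The move to $(x^{k+1},z^{k+1})$ is a step with the minorant $\ell_e(x)\pm\sqrt\gamma z_s$ of $f$, where the sign is that of $\widetilde z_s^{\,k+1}$. By \eqref{active}, this minorant equals $f$ at $(x^{k+1},\widetilde z^{\,k+1})$. Lemma \ref{lem-affine} now gives the inclusion in \eqref{test} with $\nu_k=0$ and $\Delta^k=0$. For large $\gamma$, the values $\pm7/\sqrt\gamma$ correspond to points of the segments. By Taylor's formula, $\gamma$ times the Bregman distance in \eqref{test} is at most $\frac12(8^2+23)+o(1)$, where the $o(1)$ term depends only on $\gamma$ and the 24 segments. This is below $50$ for large $\gamma$.

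Finally, \eqref{active} gives $f^*\le f(x^0,0)\le6$, while $f(x^{k+1},\widetilde z^{\,k+1})=\ell_{2L}(x^{k+1})+7\ge L+6$ throughout stage $2L$.
\end{proof}

\begin{remark}[{\bf Comments on tightness}]
For the least admissible $t$, we have $\Fc(P')=3^t\Fc(P)=O(n^7)\,\Fc(P)$. Taking the segments to be copies of $\Sigma_2$, Theorems \ref{thm-upper} and \ref{thm-lower} give $c_1n^{-7}\Fc(P')\le\Amp(P')\le c_2n^3\Fc(P')$ with absolute constants $c_1,c_2>0$. The phenomenon also affects the older one-point test. Steps 1 and 2 alone give a run for $\max_e\ell_e+\delta_{\widehat P}$ with $\mu_k=\eta_k=0$ and $\nu_k=7$, whose error repeatedly reaches $L-7$.
\end{remark}

\section{Application to transport polytopes}\label{sec-ot}

For positive $a,b\in\Sigma_p$, let $\Omega(a,b)$ be the set of nonnegative $p\times p$ matrices with row sums $a$ and column sums $b$. Like the simplex and the cube, this polytope has room for the auxiliary segments inside itself.

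\begin{theorem}[{\bf Exact growth rates}]\label{thm-ot}
As the dimensions tend to infinity,
\[
\log_2\Amp(\Sigma_n)=n+O(\log n),\qquad
\log_3\Amp\big((\Sigma_2)^d\big)=d+O(\log d),
\]
and, uniformly in the positive marginals,
\[
\log_2\Amp\big(\Omega(a,b)\big)=p^2+O(p\log p).
\]
\end{theorem}
\begin{proof}
The three polytopes have at most $2^n$, $3^d$ and $2^{p^2}$ nonempty faces, respectively. So Theorem \ref{thm-upper} gives the upper bounds. For the lower bounds, we apply Theorem \ref{thm-lower} with $t$ logarithmic in the dimension and use the monotonicity of $\Amp$.

The simplex contains $(\frac12\Sigma_{n-2t})\times(\frac1{2t}\Sigma_2)^t$, whose first factor has $2^{n-2t}-1$ nonempty faces. The cube equals $(\Sigma_2)^{d-t}\times(\Sigma_2)^t$, whose first factor has $3^{d-t}$. In $\Omega(a,b)$, choose $t$ diagonal blocks of order $2$ and one of order $p-2t$, and fix every entry outside these blocks at $a_ib_j$. The blocks then range independently over transport polytopes with positive marginals. The small ones are segments. The large one has dimension $r=(p-2t-1)^2$, and a polytope of dimension $r$ has at least $2^r$ nonempty faces.
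\end{proof}

\begin{remark}[{\bf Comments on the standard OT problem}]
By Remark \ref{rem-quad} and \eqref{ergodic}, the quadratic kernel has amplification only $O(p^2)$ on $\Omega(a,b)$. The lower bound above uses a piecewise linear cost, and it does not apply to the Sinkhorn-based implementation in \cite[Section 4.2]{YT}. There $f=\langle C,\cdot\rangle+\delta_{\mathcal L}$ with $\mathcal L$ affine and $\Delta^k=0$, so $\partial_\nu f$ is the same affine set at every point of $\mathcal L$. Averaging the inclusions \eqref{test} turns $N$ steps into one step with parameter $\gamma/N$. Hence $f_N-f^*\le\gamma(D_0+\mu_{N-1})/N$, and earlier errors play no role.
\end{remark}

\section{Linear objectives and the number of iterations}\label{sec-lin}

The runs of Section \ref{sec-lower} are very long. The next bound shows that a large amplification always takes a long time. It follows from the suffix averaging argument of Shamir and Zhang \cite{SZ}.

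\begin{proposition}[{\bf A bound for every kernel}]\label{prop-log}
Every run satisfies
\[
f(\tx^N)-f^*\le\frac{\gamma D_0}{N}+\sum_{k=0}^{N-1}\frac{\eps_k}{\max\{N-k-1,\,1\}} .
\]
\end{proposition}
\begin{proof}
Let $A_j$ be the mean of $f_j,\dots,f_N$. Summing \eqref{basic} with $u=\tx^j$ gives, for $1\le j<N$,
\[
A_{j+1}-A_j=\frac{\sum_{k=j+1}^N(f_k-f_j)}{(N-j)(N-j+1)}\le\Big(\frac1{N-j}-\frac1{N-j+1}\Big)\sum_{k=j-1}^{N-1}\eps_k .
\]
Add these inequalities, bound $A_1$ by \eqref{ergodic}, and collect the coefficient of each $\eps_k$.
\end{proof}

Splitting the sum at $N/2$ shows that the rate is $O(1/N)$ if $\eps_k=O(k^{-p})$ with $p>1$, and that $f(\tx^N)\to f^*$ if $\eps_k\log k\to0$. For a constant tolerance, the sum is at most $\eps(2+\log N)$. We show that this logarithm is attained with a linear objective whenever an affine image of the feasible set rests on a parabola at many points.

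\begin{lemma}[{\bf Climbing a parabola}]\label{lem-par}
Let $P$, $x^0$ and $B$ be as in Lemma \ref{lem-affine}, and let $H\ge m\ge1$ be integers. Let $s,Q$ be affine functions with $s^2\le Q\le Hs$ on $P$, such that $(s,Q)$ takes each value $(j,j^2)$, $j=0,\dots,m$, on $P$. Put $f=\kappa s+\delta_P$ with $\kappa>0$, so that $f^*=0$. For every
\[
N\ge3H^2\,2^m\lceil2\gamma B/\kappa\rceil
\]
there is a run from $x^0$ with $\tx^k=x^k$, $\mu_k=\eta_k=0$ and $\nu_k=13\kappa$ such that $s(x^N)\ge m-1$.
\end{lemma}
\begin{proof}
Let $R_t:=Q-2ts+t^2=(Q-s^2)+(s-t)^2$. On $P$ we have $0\le s\le H$ and $|s-t|\le\sqrt{R_t}$, and $\sqrt{R_t}$ is $1$-Lipschitz in $t$. Moreover $\min_PR_t\le\frac14$ for $t\in[0,m]$.

Put $r_0=\lceil2\gamma B/\kappa\rceil$ and $T=2^mr_0$. Define $\theta_r=m$ for $1\le r\le r_0$, and $\theta_r=m-i$ for $2^{i-1}r_0<r\le2^ir_0$, $1\le i\le m$. Let $t_r$ be the mean of $\theta_1,\dots,\theta_r$, and set $y_r:=x[\kappa rR_{t_r}/\gamma]$. By \eqref{three},
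\begin{equation}\label{track}
R_{t_r}(y_r)\le\tfrac14+\gamma B/(\kappa r)\le1\qquad(r_0\le r\le T).
\end{equation}
In particular, $s(y_{r_0})\ge m-1$.

We first check that $y_T,y_{T-1},\dots,y_{r_0}$ is a run. Let $r>r_0$ and $\theta=\theta_r=m-i$. Up to a constant, $rR_{t_r}-(r-1)R_{t_{r-1}}$ equals $R_\theta$. So the move from $y_r$ to $y_{r-1}$ is a step with $\ell=\kappa(\theta-\frac14-R_\theta)$. On $P$,
\[
(f-\ell)/\kappa=R_\theta+(s-\theta)+\tfrac14=(Q-s^2)+(s-\theta+\tfrac12)^2\ge0 .
\]
Furthermore, $(r-1)(t_{r-1}-\theta)=(2^i-1)r_0\le2(r-1)$. With \eqref{track}, this gives $R_\theta(y_{r-1})\le9$, and hence $f-\ell\le13\kappa$ at $y_{r-1}$. Lemma \ref{lem-affine} applies.

It remains to reach $y_T$ from $x^0$. Put $t=t_T=1-2^{-m}$, so that $0\le R_t\le(H-2t)s+t^2\le H^2$ on $P$. Take $H^2T$ steps with $\ell=\kappa(s+R_t/H^2-1)$, for which $0\le f-\ell\le\kappa$ on $P$. Then take $H^2T$ steps with $\ell=-\kappa s$, ending at $y_T$. The points of this second phase have the form $x[\kappa(TR_t+js)/\gamma]$ with $j\ge0$. Applying \eqref{three} at a point where $s=Q=0$ shows that they satisfy $R_t\le\frac32$. Thus $s\le3$ and $f-\ell\le6\kappa$ there.

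Altogether we have used at most $3H^2T$ steps. Any remaining steps are spent at $y_T$ with $\ell=0$.
\end{proof}

We apply the lemma to the Klee--Minty cube \cite{KM}, in the form used by Kitahara and Mizuno \cite{KiM}.

\begin{theorem}[{\bf A linear program}]\label{thm-lp}
Let $d\ge2$ and $f=\sum_ay_a+\delta_P$, where
\[
P=\big\{(y,y')\in\R^{2d}_+:~y_a+y'_a+2{\textstyle\sum_{i<a}}y_i=2^a-1,~a=1,\dots,d\big\}.
\]
There is a run with the entropy kernel, $\gamma=1$, $\mu_k=\eta_k=0$ and $\nu_k=13$ such that $f(x^N)-f^*\ge2^d-2$ for infinitely many $N$. One such $N$ satisfies $N\ge D_0$ and $\log N=\Theta(2^d)$.
\end{theorem}
\begin{proof}
Take $s=\sum_ay_a$, $Q=\sum_a(2^a-1)y_a$, $H=m=2^d-1$ and $\kappa=1$. Clearly $Q\le Hs$. Multiplying the $a$th constraint by $y_a$ and summing gives $Q=s^2+\sum_ay_ay'_a$.

Given $j\in\{0,\dots,m\}$, set $w_d=j$ and $w_{a-1}=\min\{w_a,2^a-1-w_a\}\in\{0,\dots,2^{a-1}-1\}$. Then $y_a=w_a-w_{a-1}$ and $y'_a=2^a-1-w_a-w_{a-1}$ define a point of $P$ with $s=j$ and $y_ay'_a=0$ for all $a$. So Lemma \ref{lem-par} applies.

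Start at the point of $P$ with all $y_a=\frac12$. Its entries are at least $\frac12$, and all entries on $P$ are at most $2^d$, so $B=2^{O(d)}$. The least $N$ allowed by the lemma has the stated properties. Applying the lemma again from each final point gives an infinite run.
\end{proof}

A curved feasible set has infinitely many faces, and there vanishing tolerances no longer suffice. Consider the von Neumann entropy $\phi(X)=\mathrm{tr}(X\log X-X)$ on the $3\times3$ positive semidefinite cone, and the problem
\begin{equation}\label{sdp}
\min~\xi\quad\mathrm{s.t.}\quad X\in P:=\left\{\begin{pmatrix}1&\xi&0\\ \xi&\upsilon&0\\0&0&\xi-\upsilon\end{pmatrix}\succeq0\right\},
\end{equation}
written in the form \eqref{prob} with $f=\xi+\delta_P$.

\begin{theorem}[{\bf An exact tolerance threshold}]\label{thm-sdp}
Fix $\gamma>0$, let $\mu_k=\eta_k=0$, and let $\{\nu_k\}$ be nonincreasing. Then $f(\tx^k)\to f^*$ along every run for \eqref{sdp} if and only if $\nu_k\log k\to0$.
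\end{theorem}
\begin{proof}
Sufficiency follows from Proposition \ref{prop-log}. Conversely, suppose that $\nu_N\ge c/\log N$ for some $c\in(0,1]$ and infinitely many $N$. The set $P$ is described by $\xi^2\le\upsilon\le\xi$ and contains positive definite matrices. Suppose that a run has been built up to time $k_0$ and ends at such a matrix. For a large $N$ as above, take
\[
H=\lceil13c^{-1}\log N\rceil,\quad m=\lfloor\log N\rfloor,\quad s=H\xi,\quad Q=H^2\upsilon,\quad\kappa=1/H .
\]
Started at $x^{k_0}$, Lemma \ref{lem-par} needs $O(N^{\log2}\log^3N)$ steps, which is less than $N-k_0$ for large $N$. Its tolerance satisfies $13\kappa\le\nu_N\le\nu_k$ for $k\le N$. The run therefore extends to time $N$ with $f(x^N)\ge(m-1)/H\ge c/14$. Repeating this extension gives $\limsup_kf(x^k)\ge c/14>0=f^*$.
\end{proof}

\section{Concluding remarks}\label{sec-con}

With the entropy kernel, the worst-case effect of a persistent subproblem error on the iBPPA is governed by the number of faces of the feasible polytope, whereas the dimension suffices to bound it for the quadratic kernel. The effect concerns the last iterate of long runs. By \eqref{ergodic}, it disappears if one returns the best of the feasible points $\tx^k$ or their average.

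We have not optimized the polynomial factors, and we have treated only a constant proximal parameter. We also do not know whether the $O(\log n)$ auxiliary segments in Theorem \ref{thm-lower} can be removed for every polytope at a polynomial cost.

\begin{thebibliography}{99}\small

\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

\bibitem{Ber} J.~M.~Berger. A note on error detection codes for asymmetric channels. \emph{Inform. Control}, 4:68--73, 1961.

\bibitem{CZ} Y.~Censor and S.~A.~Zenios. Proximal minimization algorithm with $D$-functions. \emph{J. Optim. Theory Appl.}, 73:451--464, 1992.

\bibitem{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3:538--543, 1993.

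\bibitem{CLS} H.~Chen, J.~Li and A.~M.-C.~So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.

\bibitem{CLTY} H.~T.~M.~Chu, L.~Liang, K.-C.~Toh and L.~Yang. An efficient implementable inexact entropic proximal point algorithm for a class of linear programming problems. arXiv:2011.14312, 2020.

\bibitem{Eck} J.~Eckstein. Approximate iterations in Bregman-function-based proximal algorithms. \emph{Math. Program.}, 83:113--123, 1998.

\bibitem{HLPR} N.~J.~A.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

\bibitem{KiM} T.~Kitahara and S.~Mizuno. Klee--Minty's LP and upper bounds for Dantzig's simplex method. \emph{Oper. Res. Lett.}, 39:88--91, 2011.

\bibitem{Kiw} K.~C.~Kiwiel. Proximal minimization methods with generalized Bregman functions. \emph{SIAM J. Control Optim.}, 35:1142--1168, 1997.

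\bibitem{KM} V.~Klee and G.~J.~Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{KS} T.~Koren and S.~Segal. Open problem: Tight convergence of SGD in constant dimension. In \emph{COLT}, 2020.

\bibitem{PLDY} J.~Pan, J.~Li, S.~Dai and M.~Yan. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156, 2026.

\bibitem{SSKM} O.~Schlisselberg, U.~Sherman, T.~Koren and Y.~Mansour. The hidden cost of approximation in online mirror descent. arXiv:2511.22283, 2025.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.

\bibitem{VSSK} S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg and T.~Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

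\bibitem{YT} L.~Yang and K.-C.~Toh. Bregman proximal point algorithm revisited: A new inexact version and its inertial variant. \emph{SIAM J. Optim.}, 32:1523--1554, 2022. arXiv:2105.10370.

\bibitem{YT2} L.~Yang and K.-C.~Toh. An inexact Bregman proximal gradient method and its inertial variant. arXiv:2109.05690, version of May 2022.

\end{thebibliography}
\end{document}
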